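\documentclass{article}

\usepackage{amsthm, amsmath, amsfonts, amssymb, url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{specification}[theorem]{Specification}

\newcommand{\Prim}{\mathcal{P}}
\newcommand{\op}[1]{\texttt{#1}}

\begin{document}

\title{Optimal Simulations Between the Cache-Coherent and Distributed Shared Memory Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

We determine how many remote memory references (RMRs) it takes for the
cache-coherent (CC) and distributed shared memory (DSM) models to simulate each other.
We consider $N$ deterministic asynchronous processes, count the total number of RMRs
in an execution, and do not bound space or word size.
With reads and writes, and with busy-waiting allowed, the write-back CC model and the DSM
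model simulate each other with overhead $O(\log\log N)$.
This is optimal in both directions, even if the simulation may use Compare-And-Swap.
In particular, with caches that start empty, the two models are incomparable in
amortized RMR complexity, which answers a question of Golab (PODC 2011).

For every set of primitives that includes reads and writes, we show that the optimal overhead
of simulating write-through caches in the DSM model is, up to a constant factor,
the amortized complexity of Golab's signaling problem.
A companion problem, gathering, plays the same role for simulating the DSM model
with write-back caches.
Fetch-And-Increment makes both overheads constant.
For wait-free simulation, however, no primitive closes the gap: with arbitrary
read-modify-write primitives, the optimal overhead of simulating write-through
caches in the DSM model is $\Theta(\log N)$.

\vspace{1mm}
\noindent
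{\bf Categories and Subject Descriptors:}
B.3.2 [Memory Structures]: Shared memory;
F.1.1 [Models of Computation]: Relations between models.

\vspace{1mm}
\noindent
{\bf General Terms:} Theory, algorithms.

\section{Introduction} \label{sec:intro}

The cost of a synchronization algorithm is commonly measured by its
\emph{remote memory references} (RMRs), the accesses that a processor cannot serve by itself.
There are two standard ways to decide which accesses these are.
In the \emph{cache-coherent} (CC) model, a processor keeps a copy of each variable it uses,
and the hardware invalidates that copy when another processor updates the variable.
In the \emph{distributed shared memory} (DSM) model, each processor has a fixed memory module,
and pays for every access outside it.
An algorithm that is efficient in one model can incur unboundedly many RMRs in the other,
so algorithms are often designed twice.

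Golab \cite{golab} asked how the two models compare in general, and in particular
whether one can simulate the other while preserving RMR complexity.
He showed that the DSM model cannot simulate the CC model with constant overhead
using reads, writes and Compare-And-Swap (CAS), even in the amortized sense.
His witness is the \emph{signaling problem}, in which one process notifies an unknown
set of polling processes.
This leaves two questions.
The first is how large the gap can be over all problems, that is, what a general
simulation costs.
The second, which he states explicitly, is whether the CC model is always at least as
powerful as the DSM model, or whether the two are incomparable.

\paragraph{Summary of contributions}
We answer both questions for deterministic algorithms, with unbounded space and word size.
A simulation has \emph{overhead} $\alpha$ if it spends at most $\alpha(k+R)$ RMRs
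on a simulated execution with $k$ participants and $R$ RMRs.
It is \emph{terminating} if its processes may wait for one another but finish in every fair
execution. The optimal overheads are as follows.

\begin{center}
\small
\begin{tabular}{lllll}
\hline
Simulated model & Host model & Primitives & Progress & Overhead\\
\hline
CC (either kind) & DSM & read, write & terminating & $\Theta(\log\log N)$\\
DSM & write-back CC & read, write & terminating & $\Theta(\log\log N)$\\
write-through CC & DSM & any set $\Prim$ & terminating & $\Theta(\sigma_\Prim)$\\
DSM & write-back CC & any set $\Prim$ & terminating & $\Theta(\gamma_\Prim)$\\
write-through CC & DSM & all & wait-free & $\Theta(\log N)$\\
\hline
\end{tabular}
\end{center}

The first two rows show that, for terminating read/write algorithms, the amortized
complexities of a problem in the write-back CC model and the DSM model differ by a factor
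of $O(\log\log N)$, and that this factor is attained in each direction.
The new direction is witnessed by the \emph{gathering problem}, in which a fixed process
must learn which other processes have arrived.
Gathering takes one RMR per process in the DSM model, but $\Omega(\log\log N)$ amortized RMRs
in the CC model with reads, writes and CAS.
The cost comes from first accesses to variables. It persists even if every cache
is preloaded with $2^{\sqrt{\log N}}$ variables of the algorithm's choice.

In the next two rows, $\Prim$ is any set of primitives that includes reads and writes,
$\sigma_\Prim$ is the amortized complexity of signaling in the DSM model, and
$\gamma_\Prim$ is that of gathering in the write-back CC model.
Thus these two problems are \emph{complete}: an algorithm for either one yields
an equally efficient simulation of all algorithms.
Both quantities are always $O(\log\log N)$, and both are constant given Fetch-And-Increment.

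The last row shows that strong primitives remove the gap only at the price of waiting.
Its lower bound is an amortized separation of the two models that holds for all
single-variable primitives.

\paragraph{Road map}
Sections~\ref{sec:model} and~\ref{sec:relwork} describe the model and earlier work,
and Section~\ref{sec:pspec} defines the two problems.
The terminating simulations appear in Section~\ref{sec:ub} and the matching lower bounds in
Section~\ref{sec:lb}.
Section~\ref{sec:wf} treats wait-free simulation.
Section~\ref{sec:disc} discusses the costs that our bounds do not measure, and
Section~\ref{sec:conc} lists open problems.

\section{Model} \label{sec:model}

We use the asynchronous model of \cite{golab}, with the cost of CC accesses made precise.
Logarithms are to base 2.

\paragraph{Processes and steps}
There are $N\geq 4$ deterministic processes, with IDs $0,\ldots,N-1$, and countably many
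shared variables of unbounded size.
In a \emph{step}, a process applies a \emph{primitive} to one variable.
A primitive atomically computes a new value and a response from the old value and its arguments.
Every step other than a read is an \emph{update}.
The set $\Prim$ of available primitives always includes reads and writes.
A process executes procedure calls one at a time, and may stop for good after any call.

\paragraph{Histories and progress properties}
A \emph{history} is a sequence of steps from the initial state. Its \emph{participants}
are the processes that take a step.
It is \emph{fair} if every participant either takes infinitely many steps or stops with
no call pending.
An algorithm is \emph{terminating} if every call returns in every fair history,
and \emph{wait-free} if the number of steps per call is bounded by a function of $N$.
When we prove a terminating algorithm linearizable \cite{hw}, we assume that all calls return.
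This suffices because every finite history is a prefix of a fair one.

\paragraph{Remote memory references}
Consider a step of process $p$ on variable $v$.
\begin{itemize}
\item In the DSM model, each variable lies in the module of one process.
The step is an RMR if $v$ is outside the module of $p$.
\item In the \emph{write-through} CC model (WT), every update is an RMR.
A read is an RMR if $p$ has not accessed $v$ before, or if another process has updated $v$
since $p$ last accessed it.
\item In the \emph{write-back} CC model (WB), reads are charged as in WT.
An update is an RMR if $p$ has not updated $v$ before, or if another process has accessed $v$
since $p$ last updated it.
\end{itemize}
No other step is an RMR. Every RMR in WB is also an RMR in WT.
The \emph{amortized complexity} of an algorithm is the least positive integer $c$ such that
every finite history with $k$ participants incurs at most $ck$ RMRs.

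\paragraph{Simulations}
A simulation implements the memory of one model in another.

\begin{definition}
A \emph{simulation of model $X$ in model $Y$} with primitives $\Prim$ is a terminating,
linearizable implementation of the variables of $X$, supporting $\Prim$, from variables of
$Y$ supporting $\Prim$.
It has \emph{overhead} $\alpha$ if every finite history with no pending access has a
linearization such that the history incurs at most $\alpha(k+R)$ RMRs in $Y$.
Here $k$ is the number of participants, and $R$ is the number of RMRs that the linearization
incurs in $X$.
\end{definition}

Running a terminating algorithm on a simulation gives a terminating algorithm for the same
problem.
If the original has amortized complexity $c$, then the new algorithm incurs at most
$\alpha(c+1)$ RMRs per participant.
To see this for a history with pending accesses, first let those accesses finish.

\section{Related Work} \label{sec:relwork}

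Danek and Hadzilacos \cite{dh} separated the models in worst-case RMR complexity using group
mutual exclusion, and Golab \cite{golab} separated them in amortized complexity.
Both results favor the CC model.
Golab states his lower bound as $\omega(1)$, but the parameters in his proof give
$\Omega(\log\log N)$, and we regard that bound for signaling as his.
He also shows that Fetch-And-Increment makes the amortized cost of signaling constant.

A separation in favor of the DSM model is known for semi-synchronous systems:
Kim and Anderson \cite{ka:timing} give a timing-based setting in which mutual exclusion takes
$O(1)$ RMRs in the DSM model and $\Omega(\log\log N)$ in the CC model, in the worst case.
For asynchronous systems there is a well-known argument that a DSM algorithm loses only a
constant factor in total when run with caches (see, e.g., \cite{aspnes}).
It charges each cache miss by the owner of a variable to an access by another process.
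That argument does not count the owner's first access to each variable.
Our lower bound shows that this cost cannot be removed by redesigning the algorithm.

Earlier transformations from the CC model to the DSM model apply to restricted classes of
mutual exclusion algorithms \cite{lee,ak:phi}.
In systems, coherence is obtained from a directory that records who holds a copy of each
variable \cite{cf,lh}.
A directory can be protected by a lock, but a lock built from reads, writes and CAS costs
$\Theta(\log N)$ RMRs per passage, even amortized \cite{ya,ahw}.
Our simulations therefore avoid mutual exclusion. They use the following result instead.

\begin{theorem}[Golab, Hadzilacos, Hendler and Woelfel \cite{ghhw}] \label{thm:cons}
In the CC and DSM models there are terminating read/write implementations of one-shot
consensus with $O(1)$ RMRs per call.
That is, each process may call $\op{Propose}(x)$ once, and all calls return the same value,
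which is the argument of a call that began before any call returned.
\end{theorem}

We also borrow several techniques.
Our once objects are a variant of the pseudo-locks of \cite{ghhw}, and the way we linearize
accesses to a replaced cell follows the block construction in the same paper.
Our roster has the recursive layout of van Emde Boas \cite{veb}.
Refreshing twice to propagate an update comes from \cite{adt,jay:farray}.
The lower bound in Section~\ref{sec:lb} uses erasing and rolling forward, as in
\cite{ka:adapt,golab}.
The lower bound in Section~\ref{sec:wf} uses the halving adversary for the Write-All
problem \cite{ks,bkrs}.

\section{Problem specification} \label{sec:pspec}

The first problem is Golab's signaling problem with polling semantics.

\begin{specification}[Signaling]
Any process may call \op{Poll} repeatedly until a call returns true.
At most one process, not known in advance, calls \op{Signal}, and it does so once.
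A \op{Poll} may return true only if \op{Signal} has begun, and must return true if it
begins after \op{Signal} has returned.
\end{specification}

The second problem reverses the flow of information.

\begin{specification}[Gathering]
A fixed process, the \emph{collector}, may call \op{Collect} any number of times.
Every other process may call \op{Arrive} once.
A \op{Collect} returns a set that contains every process whose \op{Arrive} returned before
the \op{Collect} began, and only processes whose \op{Arrive} has begun.
\end{specification}

Each problem has a wait-free solution with constant amortized complexity in one model.
In the CC model, \op{Signal} sets a Boolean flag and \op{Poll} reads it.
In the DSM model, \op{Arrive} sets the caller's own flag in the collector's module, and
\op{Collect} reads all these flags.
We are interested in the cost of each problem in the other model.

\begin{definition}
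Among terminating algorithms with primitives $\Prim$, let $\sigma_\Prim$ be the least amortized
complexity of signaling in the DSM model, and let $\gamma_\Prim$ be the least amortized
complexity of gathering in WB.
\end{definition}

Both are functions of $N$. The constants in our asymptotic bounds do not depend on $\Prim$.

\section{Upper bounds} \label{sec:ub}

We first solve signaling and gathering with reads and writes.
We then turn arbitrary solutions of these problems into simulations.

\subsection{Signaling and gathering}

A \emph{once object} has a procedure $\op{Once}(\mathit{task})$, which each process may call
at most once.
Exactly one caller, the \emph{winner}, executes its task.
No call returns before that task has finished, and each call reports whether the caller won.

\begin{lemma} \label{lem:once}
In each model there is a read/write once object on which $m$ callers incur $O(m)$ RMRs in
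total, not counting the task. It is terminating provided that the task finishes.
\end{lemma}

\begin{proof}
The callers agree on the ID $w$ of the winner using Theorem~\ref{thm:cons}.
The winner executes its task and sets a flag $\mathit{Done}$.
In the CC model, the others read $\mathit{Done}$ until it is set.

In the DSM model, a loser $p$ sets a flag $\mathit{Here}[w][p]$ in the module of $w$ and then
reads $\mathit{Done}$.
If $\mathit{Done}$ is not set, $p$ waits on a flag $\mathit{Go}[p]$ in its own module.
After setting $\mathit{Done}$, the winner scans $\mathit{Here}[w]$ and sets $\mathit{Go}[p]$
for each $p$ it finds.
A loser that waits has set its flag before the scan, so it is released.
The scan is free, and the remaining steps cost $O(1)$ per caller.
\end{proof}

A \emph{roster} of width $b$, where $b$ is a power of two, stores $b$-bit keys.
Each process calls \op{Add} at most once, and different processes add different keys.
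A roster of width 1 consists of two bits; $\op{Add}(x)$ sets bit $x$, and \op{List} reads both.
For $b>1$, write a key as a pair $(h,l)$ of $b/2$-bit halves.
The roster contains a roster $\mathit{Top}$ of width $b/2$ and, for each $h$, a roster
$\mathit{Sub}[h]$ of width $b/2$, a register $\mathit{First}[h]$ and a once object $O[h]$.

\begin{verbatim}
Add((h,l)):
    won := O[h].Once( First[h] := l;  Top.Add(h) )
    if not won: Sub[h].Add(l)

List():
    for each h in Top.List():
        output (h, First[h])
        for each l in Sub[h].List(): output (h,l)
\end{verbatim}

\begin{lemma} \label{lem:roster}
The roster is terminating. A \op{List} outputs every key whose \op{Add} returned before the
\op{List} began, and only keys whose \op{Add} has begun.
In a history with $m$ calls to \op{Add}:
\begin{enumerate}
\item these calls incur $O(m(1+\log b))$ RMRs in each model;
\item all calls to \op{List} read from a common set of at most $2+3m\log b$ registers,
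each of which is written at most once and is read at most once per call.
\end{enumerate}
\end{lemma}

\begin{proof}
The keys added to each smaller roster are distinct, so we may use induction on $b$.
Termination follows from the induction hypothesis and Lemma~\ref{lem:once}.
When $\op{Add}((h,l))$ returns, $\mathit{Top}.\op{Add}(h)$ has returned, and either
$\mathit{First}[h]=l$ or $\mathit{Sub}[h].\op{Add}(l)$ has returned.
Hence a later \op{List} outputs $(h,l)$.
Conversely, $\mathit{First}[h]$ is written before $h$ is added to $\mathit{Top}$,
so every output is a key whose \op{Add} has begun.

An \op{Add} of width greater than 1 makes exactly one recursive call.
It therefore uses $\log b$ once objects in all, which gives the first bound.
For the second, define the \emph{base} of a roster as the width-1 roster reached by repeatedly
passing to $\mathit{Top}$.
A \op{List} reads the two bits in the base of the outermost roster.
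Any other register it reads is $\mathit{First}[h]$, or a bit in the base of $\mathit{Sub}[h]$,
for some roster and some $h$ such that $O[h]$ has been called.
At most $m\log b$ once objects have been called, and each accounts for three registers.
\end{proof}

\begin{lemma} \label{lem:sg}
For every $\Prim$, both $\sigma_\Prim$ and $\gamma_\Prim$ are $O(\log\log N)$.
Both are $O(1)$ if $\Prim$ includes Fetch-And-Increment.
\end{lemma}

\begin{proof}
Use a roster of width between $\log N$ and $2\log N$, with process IDs as keys.
For gathering, \op{Arrive} is \op{Add} and \op{Collect} is \op{List}.
Over all its calls, the collector incurs at most two RMRs on each register counted in
Lemma~\ref{lem:roster}.

For signaling, the first \op{Poll} by $p$ adds $p$ to the roster, and then reads and returns a
global flag. Later calls return a flag in the module of $p$.
\op{Signal} sets the global flag, calls \op{List}, and sets the local flag of every process listed.
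If the first \op{Poll} by $p$ returns false, then its \op{Add} returned before the \op{List} began,
so $p$ is listed.
In both algorithms, Lemma~\ref{lem:roster} bounds the cost by $O(\log\log N)$ per participant.

With Fetch-And-Increment, replace the roster by a counter and an array.
\op{Add} takes an index from the counter and writes its key there.
\op{List} reads the counter and outputs the nonempty entries below it.
Both algorithms then cost $O(1)$ per participant.
\end{proof}

\subsection{Simulating write-through caches}

We simulate each variable separately.
Updates are applied directly to a master copy $M$, so that updaters need not take turns.
Readers see a published copy, which is brought up to date in \emph{rounds}.
An \emph{epoch} is a maximal interval in which the published value does not change.
Each epoch has one signaling object, through which readers learn that it is ending.

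The register $\mathit{Cur}$ holds the round number, the epoch number and the published value.
Initially $M=x_0$ and $\mathit{Cur}=(0,0,x_0)$, where $x_0$ is the initial value.
Round $t$ has a once object $O[t]$, and epoch $e$ has an instance $S[e]$ of an optimal signaling
algorithm. Each process has a private variable $\mathit{copy}$, initially nil.

\begin{verbatim}
Refresh():
    (t,e,x) := Cur
    O[t].Once(
        y := M                                      // sample
        if y != x: { S[e].Signal();  e := e+1 }
        Cur := (t+1,e,y) )                          // publish

Update(op):
    r := apply op to M
    Refresh();  Refresh()
    return r

Read():
    if copy != nil:
        (e,x) := copy
        if not S[e].Poll(): return x
        Refresh()
    (t,e,x) := Cur;  copy := (e,x)                  // load
    return x
\end{verbatim}

The next lemma relates loads to cache misses in the simulated history.

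\begin{lemma} \label{lem:miss}
In a sequence of accesses to one variable, mark some reads by $p$ so that any two marked reads
are separated by an update. Then $p$ incurs at least as many RMRs in WT as there are marked reads.
\end{lemma}

\begin{proof}
The first access by $p$ is an RMR, and comes no later than the first mark.
Take an update between two consecutive marks.
If $p$ applies it, it is an RMR. Otherwise the next access by $p$ is an RMR.
Either way, $p$ incurs an RMR after the earlier mark and no later than the other.
\end{proof}

\begin{theorem} \label{thm:wt}
For every $\Prim$, WT can be simulated in the DSM model with overhead $O(\sigma_\Prim)$.
More precisely, the simulation spends $O(\sigma_\Prim R)$ RMRs on $R$ simulated RMRs.
\end{theorem}

\begin{proof}
Only winners write $\mathit{Cur}$, and round $t+1$ samples only after round $t$ has published.
A \op{Refresh} that reads round number $t$ returns only after round $t$ has published.
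Hence no process calls $O[t]$ twice, and $S[e]$ is signaled at most once.
If $S[e].\op{Poll}$ returns true, then the round that ends epoch $e$ has begun.
That round has published when the following \op{Refresh} returns, so the process loads a
later epoch and never polls $S[e]$ again.
All objects are thus used as specified.
The signaling objects are terminating, and therefore so are the once objects and the simulation.

\emph{Linearization.}
Linearize an update at the publication of the first round that samples $M$ after the update is
applied to $M$. Order updates with the same point as they were applied to $M$.
Suppose that the first \op{Refresh} of an update reads round number $t$.
Round $t$ publishes after this read, so round $t+1$ samples after the update is applied.
The second \op{Refresh} returns only after round $t+1$ has published.
Hence the point lies within the call.
The updates are linearized in the order in which they act on $M$, so their responses are correct,
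and after each publication the simulated value is the value in $\mathit{Cur}$.

Linearize a read that loads at its load.
Linearize any other read at the start of its \op{Poll}.
That \op{Poll} returns false, so $S[e].\op{Signal}$ had not yet returned, and the epoch was
still $e$. Each read therefore returns the simulated value at its point.

\emph{Cost.}
Let $U$ be the number of updates and $L$ the number of loads. Clearly $U\leq R$.
The epoch changes only when a sample differs from the published value, and then at least one
update is linearized at the change.
Successive loads by one process belong to different epochs, so Lemma~\ref{lem:miss} gives $L\leq R$.
There are at most $2U+L$ calls to \op{Refresh}.
By Lemma~\ref{lem:once}, all steps outside the signaling objects cost $O(U+L)$.
Each participant of $S[e]$ either loaded epoch $e$ or ended it.
Summed over all epochs there are at most $L+U$ participants, so the signaling objects cost
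at most $\sigma_\Prim(L+U)$.
\end{proof}

\subsection{Revocable cells}

In the two remaining simulations, one process must be able to update a variable for free until
another process wants it. The handover must work even if the first process has stopped.

A \emph{cell} holds a value and has a fixed \emph{owner}.
The operation \op{Freeze} makes the cell permanently \emph{frozen} and returns its value.
The operation $\op{Try}(\mathit{op})$ is called only by the owner.
If the cell is frozen, it returns \op{fail}. Otherwise it applies the primitive $\mathit{op}$,
which may be a read, and returns the response.
The owner calls \op{Freeze} only after a \op{Try} has failed.

The implementation uses a consensus object $C$ and a register $V$, written only by the owner,
that holds a sequence number and a value.
It also uses an \emph{alarm}, with terminating procedures \op{Raise} for non-owners and \op{Test}
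for the owner.
A \op{Test} returns true only if some \op{Raise} has begun, and must return true if some
\op{Raise} returned before the \op{Test} began.
Each process has a private variable $d$, initially nil, and the owner keeps a private copy
$(s,x)$ of $V$.

\begin{verbatim}
Try(op):
    if d != nil: return fail
    (x,r) := op(x);  s := s+1;  V := (s,x)
    if not Test(): return r
    d := C.Propose((s,x))
    if d = (s,x): return r  else: return fail

Freeze():
    if d = nil: { Raise();  u := V;  d := C.Propose(u) }
    return the value component of d
\end{verbatim}

\begin{lemma} \label{lem:cell}
This implementation of a cell is terminating and linearizable.
\end{lemma}

\begin{proof}
Termination is immediate.
If nobody proposes, then there is no \op{Freeze} and every \op{Try} succeeds.
Otherwise let $d^*$ be the decision, and consider the first call that proposes $d^*$.
If the owner makes this call, let $\tau$ be the time it begins.
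If not, let $\tau$ be the time of the preceding read of $V$ by the caller.
In both cases, at time $\tau$ we have $V=d^*$, some \op{Freeze} has begun, and no \op{Propose}
or \op{Freeze} has returned.

A \op{Try} that writes $V$ before $\tau$ succeeds.
Indeed, if it proposes, then it is the last to write $V$, so its pair is $d^*$.
A \op{Try} can write $V$ after $\tau$ only if $\tau$ was defined by a non-owner, whose
\op{Raise} has then returned.
Such a \op{Try} sees the alarm, and fails because its sequence number exceeds that of $d^*$.
A \op{Try} that does not write $V$ begins after $\tau$ and fails.

Linearize each \op{Try} at its write of $V$, or at its start if it has none.
Linearize each \op{Freeze} at the later of $\tau$ and its start.
The successful calls to \op{Try} are exactly those before the first \op{Freeze}, and every
\op{Freeze} returns the value they produce.
\end{proof}

\subsection{Simulating write-back caches}

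\begin{theorem} \label{thm:wb}
With reads and writes, WB can be simulated in the DSM model with overhead $O(\log\log N)$.
\end{theorem}

\begin{proof}
We represent a register by a pointer $X$ to a cell, and simulate $X$ using Theorem~\ref{thm:wt}.
The alarm of a cell is a Boolean flag. This flag and the register $V$ lie in the owner's module.
Initially $X$ points to a frozen cell with no owner, whose \op{Freeze} returns the initial value
at no cost. Process $p$ performs a read or write $\mathit{op}$ as follows.

\begin{verbatim}
Access(op):
    c := X.Read()
    if p owns c:
        r := c.Try(op);  if r != fail: return r
    if op is a read: return c.Freeze()
    c' := an unused cell owned by p, set to the value written
    X.Update(write c')                              // install
\end{verbatim}

\emph{Linearization.}
Treat the operations on $X$ and on cells as atomic.
Call an access that reaches the last line an \emph{install}, and linearize it when it writes $X$.
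Every other access ends with an operation on the cell $c$ that it read from $X$.
Linearize it at that operation if $X$ still points to $c$.
Otherwise linearize it just before the install that replaced $c$, ordering such accesses as their
operations on $c$ are ordered.
This point lies within the access, because the access read $c$ from $X$.
Each cell is installed at most once, so the linearization splits into \emph{reigns}.
The reign of $c$ consists of its install, if any, followed by the accesses that end on $c$, in
their order on $c$. Hence the linearization is legal.

\emph{Cost.}
Let $R$ be the WB cost of the linearization and $A$ the number of installs.
Let $K$ be the number of pairs $(p,c)$ such that $p$ reads in the reign of $c$ and does not own $c$.
The first such read is either the first access by $p$, or its first access since another process
installed $c$. Thus $K\leq R$.

We claim that every install is an RMR in WB, so that $A\leq R$.
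Suppose that an install $w$ by $p$ is not.
Then $p$ has a previous write $w'$, and no other process has an access linearized between $w'$
and $w$.
Only the owner writes in a reign, so $w'$ lies in the reign of a cell $c$ owned by $p$, and $w$
replaces $c$.
Since $p$ installed $c$ in an earlier access, $w$ read $c$ from $X$, and its \op{Try} failed.
The first \op{Freeze} of $c$ belongs to a read by another process.
That read lies in the reign of $c$, after the install and after every successful \op{Try}.
It therefore lies between $w'$ and $w$, a contradiction.

The owner of a cell pays only for one \op{Propose}, and any other process pays only for its first
\op{Freeze}. So the cells cost $O(A+K)$ RMRs.
A read of $X$ is an RMR in WT only if it returns a cell that the reader has never read from $X$
or written to $X$.
Such a read belongs to an install, or to the first read of a pair counted by $K$.
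The accesses to $X$ thus incur at most $2A+K\leq 3R$ RMRs in WT.
By Theorem~\ref{thm:wt} and Lemma~\ref{lem:sg}, simulating them costs $O(R\log\log N)$.
\end{proof}

\subsection{Simulating the DSM model}

In the DSM model a process can examine any number of its own variables for free.
With caches it cannot afford to touch each of them even once.
We therefore pack a module into one register, and move a variable out of that register when
another process first asks for it. One gathering object per module tells the owner who has asked.

\begin{theorem} \label{thm:dsm}
For every $\Prim$, the DSM model can be simulated in WB with overhead $O(\gamma_\Prim)$.
\end{theorem}

\begin{proof}
For each simulated variable $v$ in the module of process $o$, we use a cell $c[v]$ that is owned
by $o$ and holds the initial value of $v$. We also use a once object $O[v]$ and a variable
$\mathit{Real}[v]$.
The registers $V$ of all cells owned by $o$ have the same writer.
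We store them in a single register $\mathit{Pack}[o]$, as a finite table of those written so far.

The alarms of these cells share an optimal gathering object $G[o]$ with collector $o$, and
registers $\mathit{Want}[o][q]$ that hold sets of variable names, initially empty.
To raise the alarm of $c[v]$, process $q$ calls $G[o].\op{Arrive}$ unless it has done so before,
and then adds $v$ to $\mathit{Want}[o][q]$.
To test the alarm, $o$ calls $G[o].\op{Collect}$ and checks whether $v\in\mathit{Want}[o][q]$
for some $q$ returned.
These procedures satisfy the specification of an alarm.
Process $p$ accesses $v$ as follows, where $\mathit{moved}$ is a private set, initially empty.

\begin{verbatim}
Access(v,op):
    if v not in moved:
        if p = o:
            r := c[v].Try(op);  if r != fail: return r
        x := c[v].Freeze()
        O[v].Once( Real[v] := x )
        add v to moved
    apply op to Real[v] and return the response
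\end{verbatim}

Linearize an access at its successful \op{Try} or at its last line.
By Lemma~\ref{lem:cell}, all successful calls to \op{Try} are linearized before any \op{Freeze}.
The variable $\mathit{Real}[v]$ is set to the resulting value before any access reaches the last
line. So the linearization is legal. Termination follows from that of the objects used.

Let $k$ be the number of participants. The DSM cost $R$ is the number of accesses by non-owners.
The gathering objects have at most $k+R$ participants in total, and so cost at most
$\gamma_\Prim(k+R)$.
The consensus object and once object of $v$ are used only if a non-owner accesses $v$, and each
at most once by each process that accesses $v$. Together these objects cost $O(R)$.
Apart from these objects, a non-owner takes $O(1)$ steps per access.

It remains to count the RMRs of each owner $o$ on $\mathit{Pack}[o]$, $\mathit{Want}[o][q]$ and
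$\mathit{Real}[v]$.
The owner reads $\mathit{Want}[o][q]$ only if $q$ accesses its module, and uses $\mathit{Real}[v]$
only if a non-owner accesses $v$.
Hence the owners use at most $k+2R$ such variables, and other processes take $O(R)$ steps on them.
In WB, a process incurs at most two RMRs on a variable during any interval in which nobody else
accesses it. These RMRs therefore number $O(k+R)$.
\end{proof}

\section{Lower bounds for CC and DSM models} \label{sec:lb}

In this section we allow caches to be \emph{preloaded} with up to $\mu=2^{\sqrt{\log N}}$
variables each.
A preloaded variable counts as already read by that process.
If it is preloaded in only one cache, it may be \emph{exclusive} to that process, and then
it also counts as already updated.

\begin{theorem} \label{thm:lb}
Every deterministic terminating algorithm that uses reads, writes and CAS has amortized
complexity $\Omega(\log\log N)$ if it solves
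\begin{enumerate}
\item gathering in WB or WT, even with caches preloaded as above; or
\item signaling in the DSM model.
\end{enumerate}
\end{theorem}

The second statement is the quantitative form of Golab's theorem.
We include it because the same argument proves both.
For the first statement it suffices to consider WB.

\subsection{Overview of proof}

We maintain a history with a few finished processes and many hidden ones, which nobody has
observed.
If the hidden processes are erased, the history has few participants, so a collector or signaler
can afford to inspect only a few variables.
Almost every hidden process must therefore change another variable in order to be noticed.
We let many of them attempt this while they stay hidden, at the cost of at most one more finished
process.
Each such round keeps at least the cube root of the number of hidden processes, so
$\Omega(\log\log N)$ rounds are possible.

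Fix an algorithm with amortized complexity $c$, and put $t=2c+2$ and $B=ct+\mu$.
Choose $\lfloor N/2\rfloor$ processes, not including the collector, as \emph{candidates}.
In gathering, a candidate calls \op{Arrive}. In signaling, it calls \op{Poll} repeatedly.

\subsection{Proof---Part 1}

The \emph{home} of a variable is the process whose module contains it in the DSM model, or the
process to which it is initially exclusive in WB, if there is one.
A variable is \emph{foreign} to every process other than its home.
In a history with at most $t$ participants, a process accesses at most $B$ foreign variables.
In WB it accesses at most $B$ variables altogether.

A \emph{store} is a write, or a CAS that changes the value of its variable.
Given a set $F$ of processes, the stores to $v$ by members of $F$ cut a history into
\emph{periods} of $v$.

\begin{definition} \label{def:hid}
Let $H$ be a finite history, and let $F$ and $I$ be disjoint sets of candidates.
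The triple $(H,F,I)$ is \emph{hiding} if:
\begin{enumerate}
\item[(a)] all participants lie in $F\cup I$, and those in $F$ have stopped with no call pending;
\item[(b)] whenever a process $p$ applies a read or CAS to a variable, the latest earlier store to
that variable, if any, is not by a member of $I\setminus\{p\}$;
\item[(c)] for every variable $v$, at most one member of $I$ stores to $v$ in the last period of $v$.
\end{enumerate}
The process in (c), if it exists, \emph{holds} $v$.
\end{definition}

\begin{definition}
For $p\in I$, consider the pairs consisting of a variable $v$ foreign to $p$ and a period of $v$.
The \emph{score} of $p$ is the number of pairs in which $p$ updates $v$, plus the number of pairs
in which $p$ stores to $v$.
\end{definition}

In both models, the first update by $p$ in such a pair is an RMR.
So $p$ incurs at least half as many RMRs as its score.
Extending the history does not decrease the score. Neither does adding another process to $F$,
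which only subdivides periods.

For $J\subseteq I$, let $H_J$ be the subsequence of $H$ formed by the steps of $F\cup J$.
We write $H_p$ for $H_{\{p\}}$.

\begin{lemma} \label{lem:erase}
If $(H,F,I)$ is hiding and $J\subseteq I$, then $H_J$ is a history and $(H_J,F,J)$ is hiding.
The remaining steps have the same responses, and members of $J$ have the same scores and hold the
same variables.
After $H_J$, a variable held by a member of $J$ has the same value as after $H$, and every other
variable has the same value as after $H_\emptyset$.
\end{lemma}

\begin{proof}
By (b), the latest store before a remaining read or CAS is never erased.
By induction along the history, each remaining step has the same response, and is a store of the
same value exactly when it was one in $H$.
This gives the claims about histories, scores and holders.
The last store to a variable held by a member of $J$ is by that member.
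The last store in $H_J$ to any other variable, if there is one, is by a member of $F$.
\end{proof}

\subsection{Proof---Part 2}

\begin{lemma} \label{lem:round}
Let $(H,F,I)$ be hiding, with $|F|<t$ and $|I|\geq(100B)^3$.
Then there is a hiding triple $(H',F',I')$ with $|F'|\leq|F|+1$, $I'\subseteq I$ and
$|I'|\geq|I|^{1/3}$, in which every member of $I'$ has a larger score.
\end{lemma}

\begin{proof}
For each $p\in I$ we define a finite solo run $E_p$ of $p$ after $H_p$.
All other participants of $H_p$ have stopped between calls, so every call that $p$ makes running
solo returns.
In gathering, $E_p$ lasts until \op{Arrive} has returned.
In signaling, $p$ incurs at most $ct$ RMRs even if it polls forever, and we end $E_p$ at the return
of a \op{Poll} after which it would incur no more.
Let $D_p$ be the set of foreign variables that $p$ accesses in $H_pE_p$, so that $|D_p|\leq B$.
The \emph{territory} $T_p$ consists of the variables that $p$ holds in $H$ or whose home is $p$.

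\paragraph{Most processes must store outside their territory}
We choose an observer $z$. In gathering, $z$ is the collector.
In signaling, $z$ is a non-candidate whose module meets at most $B$ of the sets $D_p$.
One exists because $\sum_p|D_p|\leq B|I|$ and there are at least $|I|$ non-candidates.
Let $z$ perform one \op{Collect} or \op{Signal}, running solo after $H_\emptyset$.
Discard every $p\in I$ such that this run accesses $T_p$.

At most $3B$ processes are discarded.
Each variable lies in at most two territories.
In gathering, the run accesses at most $B$ variables.
In signaling, it accesses at most $B$ variables outside the module of $z$, and a variable inside
that module can lie in $T_p$ only if it lies in $D_p$.

Every remaining $p$ stores outside $T_p$ during $E_p$.
Otherwise, by Lemma~\ref{lem:erase}, the memory after $H_pE_p$ differs from the memory after
$H_\emptyset$ only on $T_p$, and $z$ has the same run after both.
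In gathering, \op{Collect} must omit $p$ after $H_\emptyset$ and include $p$ after $H_pE_p$, which
is a contradiction.
In signaling, \op{Signal} returns after $H_pE_p$ without accessing the module of $p$.
The next \op{Poll} by $p$ then runs inside that module as it would have without the signal.
It returns false, which is again a contradiction.

\paragraph{Removing conflicts}
Join two remaining processes $p\neq q$ by an edge if $D_p$ meets $T_q$ or $D_q$ meets $T_p$.
Each $D_p$ meets at most $2B$ territories, so the average degree is at most $4B$.
By Tur\'an's theorem, there is an independent set $J$ with
\[
|J|\;\geq\;\frac{|I|-3B}{4B+1}\;\geq\;\frac{|I|}{10B}.
\]
The territories of members of $J$ are disjoint, because a variable held by $q$ with home $p\neq q$
would lie in $D_q\cap T_p$.
Since $E_p$ accesses only $D_p\cup T_p$, it avoids $T_q$ for every other $q\in J$.

After $H_J$, run each $p\in J$ along $E_p$ until it is about to make its first store outside $T_p$.
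Let $v_p$ be the target of that store.
Each of these runs stores only in its own territory and avoids the others.
So the runs do not affect each other, and the triple remains hiding.
The variable $v_p$ is foreign to $p$ and lies in no territory of a member of $J$.
Thus nobody holds it, and it has the same value as after $H_\emptyset$.
Let $m=\sqrt{|J|/2}$. We distinguish two cases.

\paragraph{Many targets}
Suppose that there are at least $m$ distinct targets.
Keep one process for each target, erase the others by Lemma~\ref{lem:erase}, and apply the pending
stores. The triple remains hiding.
Each remaining $p$ makes its first store to $v_p$ in the last period of $v_p$, so its score increases.

\paragraph{Few targets}
Otherwise there are fewer than $2m$ combinations of a target and a primitive (write or CAS).
Hence at least $|J|/(2m)=m$ processes are about to apply the same primitive to the same variable $v$.
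Keep these, erase the others, and choose one of them, $r$.
If the primitive is a write, apply all the pending steps with that of $r$ last.
If it is CAS, apply them with that of $r$ first.
In the latter case every CAS expects the old value of $v$, which $r$ changes, so the others fail.

Now $v$ has the value stored by $r$, and the rest of $E_r$ avoids the other territories.
So $r$ can complete $E_r$ unchanged. Let it do so and stop, and move it to $F$.
Condition (a) holds.
Condition (b) holds because the failed CAS steps observe the store of $r$, and $r$ observes no
store of a process that is still hidden.
Condition (c) holds because nobody now holds $v$, and the hidden processes stored to no other
variable in this case.
Each remaining writer has stored to $v$ in a period in which it had not done so.
Each process whose CAS failed has updated $v$ in the new period opened by $r$.
So all the remaining scores increase.

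\medskip
In both cases at least $m-1\geq\sqrt{|I|/(20B)}-1$ hidden processes remain.
Since $|I|\geq(100B)^3$, this is at least $\sqrt5\,|I|^{1/3}-1\geq|I|^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Suppose that $3^t\leq(\log N)^{1/3}$ and that $N$ is large.
Start with the empty history, with $F=\emptyset$, and with $I$ the set of all candidates, so that
$|I|\geq\sqrt N$.
For every $i\leq t$,
\[
\bigl(\sqrt N\bigr)^{3^{-i}}\;\geq\;2^{(\log N)^{2/3}/2}\;\geq\;(100B)^3 ,
\]
because $B\leq t^2+2^{\sqrt{\log N}}$.
We may therefore apply Lemma~\ref{lem:round} $t$ times.
In the resulting triple, $|F|\leq t$, $|I|>ct$, and every member of $I$ has score at least
$t=2c+2$.
The history incurs at least $(c+1)|I|>c(|I|+|F|)$ RMRs, contrary to the choice of $c$.
Hence $3^{2c+2}>(\log N)^{1/3}$, and $c=\Omega(\log\log N)$.
\end{proof}

We can now collect the results on terminating simulations.

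\begin{corollary} \label{cor:main}
For deterministic terminating algorithms, the following hold.
\begin{enumerate}
\item For every $\Prim$, the optimal overhead of simulating WT in the DSM model is
$\Theta(\sigma_\Prim)$, and that of simulating the DSM model in WB is $\Theta(\gamma_\Prim)$.
\item With reads and writes, the optimal overhead of simulating WT or WB in the DSM model is
$\Theta(\log\log N)$, and so is that of simulating the DSM model in WB.
The lower bounds hold even if the simulation may use CAS.
\item With reads and writes, with or without CAS, each CC model is incomparable with the DSM model
in amortized RMR complexity.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:wt}, \ref{thm:wb} and~\ref{thm:dsm}, together with
Lemma~\ref{lem:sg}.
Applying a simulation with overhead $\alpha$ to the read/write algorithms of Section~\ref{sec:pspec}
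solves signaling or gathering in the host model with $O(\alpha)$ RMRs per participant.
This gives the lower bounds in the first statement and, by Theorem~\ref{thm:lb}, those in the second.
The third statement follows by comparing those algorithms with Theorem~\ref{thm:lb}.
\end{proof}

\section{Additional complexity bounds} \label{sec:wf}

The simulations above may make one process wait for another, so they do not preserve wait-freedom.
We now show that avoiding such waits has a cost, however strong the primitives are.

\begin{theorem} \label{thm:wf}
Every deterministic wait-free simulation of WT in the DSM model has overhead $\Omega(\log N)$,
whatever primitives it uses.
If all primitives are available, there is a wait-free simulation with overhead $O(\log N)$.
\end{theorem}

\paragraph{Proof of the lower bound}
Consider signaling in which many processes may each call \op{Signal} once.
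A \op{Poll} may return true only if some \op{Signal} has begun, and must do so if it begins after
some \op{Signal} has returned.
A single flag still solves this problem in WT with $O(1)$ RMRs per process.
It therefore suffices to show that a wait-free DSM solution has amortized complexity
$c=\Omega(\log N)$.

Let $n$ be the largest power of two with $2n\leq N$. Choose $n$ waiters and $n$ other processes as
signalers.
A history in which only the waiters run incurs at most $cn$ RMRs.
Take a finite one with the largest number of RMRs, and let all pending calls finish.
By maximality, a further \op{Poll} by any waiter accesses only its own module, and it returns false.
From now on only signalers take steps.
No \op{Signal} can return while the module of some waiter is untouched by them, since the next
\op{Poll} by that waiter would still return false.

We maintain a set $W$ of waiters whose modules are untouched, initially all $n$ waiters.
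While $|W|\geq2$, run each signaler solo until it is about to access the module of a member of $W$.
This must happen, because otherwise wait-freedom would make its call return.
Split $W$ into two equal halves.
At least $n/2$ signalers are about to access modules in the same half.
Let them take those steps, which are RMRs, and replace $W$ by the other half.
After $\log n$ repetitions, at most $2n$ participants have incurred at least $(n/2)\log n$ RMRs.
Thus $c\geq(\log n)/4$. \qed

\paragraph{Proof of the upper bound}
We again use epochs, but now every process that needs an epoch to end helps to invalidate its copies.
Each simulated variable has a directory $D$, stored in one variable.
It holds a master value $m$, a published value $x$, an epoch number $e$, a bit $\mathit{closing}$,
and a set $Q$ of processes, each with a counter.
Initially $m$ and $x$ equal the initial value, $e=0$, the bit is clear, and $Q$ is empty.
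The directory supports three primitives.
\begin{itemize}
\item \op{Load} adds the caller to $Q$ with counter 0, unless $\mathit{closing}$ is set.
It returns $(e,x,\mathit{closing})$.
\item $\op{Apply}(\mathit{op})$ applies $\mathit{op}$ to $m$ and sets $\mathit{closing}$.
It returns the response and $e$.
\item $\op{Next}(e',q)$ returns \op{done} if $e'\neq e$.
Otherwise it removes $q$ from $Q$, if present.
If $Q$ is now empty, it copies $m$ to $x$, increments $e$, clears $\mathit{closing}$, and returns
\op{done}.
If not, it picks a member of $Q$ with the least counter, increments that counter, and returns the
member.
\end{itemize}
The flags $\mathit{Stale}[p][e]$, initially false, lie in the module of $p$.
The code for process $p$ is as follows.

\begin{verbatim}
Help(e):
    q := D.Next(e,nil)
    while q != done: { Stale[q][e] := true;  q := D.Next(e,q) }

Update(op):
    (r,e) := D.Apply(op);  Help(e);  return r

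Read():
    if copy != nil:
        (e,x) := copy;  if not Stale[p][e]: return x
    (e,x,closing) := D.Load()
    if closing: { copy := nil;  Help(e) }  else: copy := (e,x)
    return x
\end{verbatim}

$\op{Help}(e)$ is called only after $\mathit{closing}$ has been set in epoch $e$, and from then until
the end of the epoch $Q$ only shrinks.
A helper never receives the same member twice, so each access takes $O(N)$ steps.
Also, $\op{Help}(e)$ returns only after epoch $e$ has ended.

Linearize the updates applied in an epoch at the step that ends it, in the order in which they were
applied.
Linearize a read at its \op{Load}, or at its read of $\mathit{Stale}[p][e]$ if it does not load.
In the latter case the flag is false, so $p$ has not been removed from $Q$, and the epoch is still $e$.
The simulated value is always the published value, and so the linearization is legal.

Consider an epoch in which $n$ processes join $Q$ and $h$ processes help.
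Each of them calls \op{Help} for this epoch once.
When a helper receives $q$, its next call to \op{Next} leaves $q$ outside $Q$.
Hence the counters of the current members of $Q$ sum to at most $h$.
For $j\geq1$, consider the first time a counter rises from $j$ to $j+1$.
All counters in $Q$ are then at least $j$, so $|Q|\leq h/j$.
Since $Q$ only shrinks, at most $\lfloor h/j\rfloor$ counters ever rise from $j$ to $j+1$.
The number of times \op{Next} returns a member is therefore at most
\[
n+\sum_{j=1}^{h}\frac hj\;=\;O(n+h\log N),
\]
and the helpers incur $O(n+h\log N)$ RMRs.

Let $U$ be the number of updates, $L$ the number of loads, and $R$ the WT cost of the linearization.
Summed over all epochs, $n$ is at most $L$ and $h$ is at most $L+U$.
So the total cost is $O((L+U)\log N)$.
A process loads at most twice in an epoch, because a second load finds $\mathit{closing}$ set and is
followed by \op{Help}.
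At least one update is linearized at the end of every epoch.
Marking each process's first load in each epoch, Lemma~\ref{lem:miss} gives $L\leq2R$.
As $U\leq R$, the cost is $O(R\log N)$. \qed

\paragraph{Standard primitives}
Any deterministic sequential object has a wait-free linearizable implementation with $O(\log N)$
steps per operation from reads, writes and Load-Linked/Store-Conditional on words of unbounded size
\cite{adt,jay:lb}.
Implementing $D$ in this way gives a wait-free simulation of WT in the DSM model that uses only those
primitives and has overhead $O(\log^2N)$.

\section{RMRs vs. Other Costs} \label{sec:disc}

Our simulations bound the total number of RMRs, and one process may bear much of that total.
For simulations in the DSM model this is unavoidable.
Golab \cite[Section~7]{golab} observes that a signaler may have to write to the module of every
waiter, whereas with caches it takes a single step.

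We have not tried to save space or local steps.
The terminating simulations of caches use fresh objects for each round and epoch, and the winner of a
once object in the DSM model scans $N$ local flags.
The simulation of the DSM model stores a table in one register, and the wait-free simulation stores a
directory in one variable.
The lower bounds allow all of these freedoms, so they apply equally to machines that lack them.

The advantage of the DSM model in Theorem~\ref{thm:lb} is due to first accesses.
If each write-back cache could be preloaded with an entire module, the charging argument recalled in
Section~\ref{sec:relwork} would give constant overhead.
Our results determine the cost of doing without this head start. With reads, writes and CAS it is a
factor of $\Theta(\log\log N)$, and preloading $2^{\sqrt{\log N}}$ variables per cache does not reduce it
asymptotically.

\section{Conclusion} \label{sec:conc}

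For deterministic terminating read/write algorithms with unbounded space and word size, the write-back CC
model and the DSM model are incomparable in amortized RMR complexity, and each simulates the other with
optimal overhead $\Theta(\log\log N)$.
For general primitives, signaling determines the cost of simulating write-through caches, and gathering
determines the cost of simulating the DSM model with write-back caches.
Wait-free simulation of write-through caches costs $\Theta(\log N)$ even when every primitive is available.

Three questions remain open.
We do not know whether signaling is also complete for simulating write-back caches with arbitrary
primitives.
We do not know whether the same overheads can be achieved in bounded space.
Finally, the overhead of wait-free simulation from Load-Linked/Store-Conditional lies between
$\Omega(\log N)$ and $O(\log^2N)$.

\end{document}
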